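# RANDOM DISTRIBUTIONS WHOSE MEANS REPRODUCE THE CAUCHY LAW

Claude

*Autonomous unpublished manuscript*

Let $Q$ be a nonatomic probability measure on a standard Borel space and let $P$ be a random probability measure on that space. If $P$ is a Dirichlet process with base $Q$, then by Yamato's theorem $\int f\,dP$ is standard Cauchy for every $f$ which is standard Cauchy under $Q$. We determine all $P$ with this property. It holds if and only if $P$ is almost surely discrete with finite entropy and its atoms satisfy Wald's likelihood ratio identity. Such a $P$ need not be a species sampling process, nor arise from any sequential sampling scheme. If it is neutral to the right on the real line, it is a Dirichlet process or a single atom. We also give an explicit perturbation of the Cauchy law for which the means exist and have a common distribution exactly when $P$ is a species sampling process with finite entropy.

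*Key words and phrases.* Dirichlet process, random mean, Cauchy distribution, species sampling, Wald's identity.

## 1. Introduction and summary

Yamato (1984) shows that the mean of a Dirichlet process with a Cauchy base distribution has that same distribution. Measurable images of Dirichlet processes are Dirichlet processes, so the result concerns every functional whose integrand is Cauchy under the base. This paper identifies the property of a prior which is responsible for it.

Let $Q$ be a nonatomic probability measure on a standard Borel space $X$, and let $P$ be any random probability measure on $X$. For a distribution $\nu$ on the line, we call $P$ *$\nu$-invariant* if $\int|f|\,dP<\infty$ almost surely (a.s.) for every $f$ having distribution $\nu$ under $Q$, and the distribution of $\int f\,dP$ is the same for all these $f$. If $\nu$ and this common distribution are both standard Cauchy, we say that $P$ has the *Cauchy property*.

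A *species sampling process* with base $Q$ is here a random measure distributed as $\sum W_j\delta_{Y_j}$, where $W_j\ge0$, $\sum W_j=1$, and the $Y_j$ are independent with law $Q$ and independent of the weights. James, Lijoi and Prünster (2010, Remark 4.2) observe that Yamato's argument applies to these processes when the mean exists. Pitman (2018) surveys their means. Lijoi and Regazzini (2004), Handa (2009) and Letac and Piccioni (2018) study converses in which the prior is a Dirichlet or Poisson–Dirichlet process and the base distribution is unknown. Pillai and Meng (2016) find Cauchy averages of certain dependent variables, which is a statement about one particular $f$.

In our problem the prior is the unknown. The nearest result known to us is the representation of exchangeable random measures (see Kallenberg, 2005, Chapter 1). It implies that a discrete $P$ is a species sampling process if it is $\nu$-invariant for *every* finitely supported $\nu$. We assume invariance for one $\nu$ only.

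Let $P_j$ and $V_j$ be the masses and locations of the atoms of $P$. Our main result is that $P$ has the Cauchy property if and only if it is a.s. discrete, its entropy $\sum P_j\log(1/P_j)$ is a.s. finite, and

$$E\prod_j L(V_j,P_j)=1 \tag{1}$$

for every bounded measurable $L$ such that each $L(\cdot,p)$ is a probability density with respect to $Q$ and $L(\cdot,p)=1$ for all small $p$. This is the identity satisfied by a likelihood ratio under sequential sampling (Wald, 1947).

In Section 2 we show that (1) has a direct meaning. If the atoms are grouped by mass and each group is filled up to a fixed size by new observations from $Q$, the result is an independent sample from $Q$.

In Section 3 we prove the main result by characteristic functions. We also exhibit a single distribution $\nu$ for which $\nu$-invariance characterizes the species sampling processes with a.s. finite entropy, and we characterize invariance for the normal distribution.

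In Section 4 we show that (1) allows weights which depend on previously drawn locations, and that not every solution of (1) arises in this way.

In Section 5 we show that a normalized Poisson sum of atoms with the Cauchy property must be homogeneous. We also show that a neutral to the right process with the property must be a Dirichlet process or a single atom.

## 2. Preliminaries

By the isomorphism theorem for standard spaces we may take $X=[0,1)$ and $Q$ to be Lebesgue measure. A *step function* is a function which is constant on the dyadic intervals of some fixed length. We write

$$P=P^c+\sum_jP_j\delta_{V_j},$$

where $P^c$ is nonatomic, the $V_j$ are distinct and $P_1\ge P_2\ge\cdots$. Ties are ordered at random, and sums and products in $j$ run over the atoms. Put

$$H_\alpha(A)=\sum_jP_j^\alpha 1_A(V_j),\qquad H_\alpha=H_\alpha(X),\qquad h_n=EH_n .$$

A bounded measurable function $L$ on $X\times(0,1]$ is *admissible* if $\int L(x,p)\,dQ(x)=1$ for every $p$, and there is a $\delta>0$ such that $L(x,p)=1$ for $p<\delta$. Put $\Pi(L)=\prod_jL(V_j,P_j)$. At most $1/\delta$ factors differ from 1.

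We say that $P$ satisfies *Wald's identity* if $E\,\Pi(L)=1$ for every admissible $L$. Since $\Pi(1+\varepsilon_1G_1+\varepsilon_2G_2)$ is a polynomial in $\varepsilon_1,\varepsilon_2$, it does not matter whether $L$ is taken positive, real or complex.

Let $I_1,\dots,I_r$ be disjoint Borel subsets of $(0,1]$ bounded away from 0. Let $n_k$ be an integer such that a.s. at most $n_k$ atoms have mass in $I_k$. List the locations of these atoms, lengthen the list to $n_k$ entries by new independent observations from $Q$, and permute it uniformly at random. Doing this independently for each $k$ gives a *completed array* $(Y_{ki})$.

**LEMMA 1.** *The following are equivalent.*

(i) *$P$ satisfies Wald's identity.*

(ii) *$E\,\Pi(L)=1$ whenever $L(x,p)=1+\sum_{k\le r}g_k(x)1_{I_k}(p)$, where the $g_k$ are rational-valued step functions with integral 0 and the $I_k$ are disjoint intervals with positive rational endpoints.*

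(iii) *The entries of every completed array are independent with law $Q$.*

**PROOF.** Let $L_1,\dots,L_r$ be bounded functions on $X$ with integral 1. Put $L(x,p)=L_k(x)$ for $p\in I_k$, and $L=1$ elsewhere. Integrating out the new observations gives

$$E\prod_k\prod_{i\le n_k}L_k(Y_{ki})=E\,\Pi(L). \tag{2}$$

Thus (iii) implies (ii).

Assume (i). By homogeneity and continuity, the left side of (2) equals $\prod_k(\int L_k\,dQ)^{n_k}$ for all bounded $L_k$. Take $L_k=\sum_it_{ki}1_{A_{ki}}$ and compare the coefficients of $\prod t_{ki}$. The law of the array is invariant under permutations within rows, so we get $\Pr\{Y_{ki}\in A_{ki}\text{ for all }k,i\}=\prod Q(A_{ki})$. This is (iii).

Assume (ii) and fix a rational $\delta>0$. For a bounded measurable $u$ on $X\times[\delta,1]$, let $L_u(x,p)=1+u(x,p)-\int u(y,p)\,dQ(y)$ for $p\ge\delta$, and $L_u=1$ otherwise. The set of $u$ with $E\,\Pi(L_u)=1$ is closed under bounded pointwise limits. By (ii) it contains the algebra spanned by indicators of products of dyadic intervals and rational intervals. By the monotone class theorem, the bounded pointwise closure of this algebra contains all bounded measurable functions. This gives (i). ∎

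We say that Wald's identity holds *given* a σ-field $\mathcal H$ if $E[\Pi(L)\mid\mathcal H]=1$ a.s. for each admissible $L$. Condition (ii) involves only countably many $L$. Hence it suffices to check those, and then almost every conditional distribution of $P$ given $\mathcal H$ satisfies (i)–(iii).

**LEMMA 2.** *Let $P$ be a.s. discrete and satisfy Wald's identity. For positive integers $n,m$ and bounded $g,g'$ with integral 0,*

$$EH_n(A)=h_nQ(A),\qquad E\sum_{i\ne j}g(V_i)g'(V_j)P_i^nP_j^m=0. \tag{3}$$

*In particular $EP=Q$. Moreover there is a measure $\beta_n\le Q$ of total mass $h_n-h_{n+1}$ such that*

$$E[H_n(A)P(B)]=Q(A)\beta_n(B)\quad\text{for disjoint }A,B. \tag{4}$$

**PROOF.** Apply Wald's identity with $L=1+\varepsilon g(x)p^n+\varepsilon'g'(x)p^m$ for $p\ge\delta$. Taking the coefficients of $\varepsilon$ and $\varepsilon\varepsilon'$ and letting $\delta\to0$ gives (3).

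For $m=1$ the second equation in (3) also holds with $g'=1$, by the first equation and the relation $\sum_{j\ne i}P_j=1-P_i$. It therefore holds with $g=1_A-Q(A)$ and $g'=1_B$. This is (4) with $\beta_n(B)=E\sum_{i\ne j}P_i^nP_j1_B(V_j)$. ∎

We shall test $P$ against the following random functions. Let $\nu_x$, $x\in X$, be distributions on the line which depend on $x$ as a step function and satisfy $\int\nu_x\,dQ(x)=\nu$. Let $q_x$ be the quantile function of $\nu_x$, with $q_x(0)=0$. To the dyadic intervals $J$ of length $2^{-n}$ attach independent uniform variables $U_J$, independent of $P$, and put

$$f_n(x)=q_x\big((2^nx+U_J)\bmod 1\big),\qquad x\in J. \tag{5}$$

For large $n$ and *every* value of the $U_J$, the function $f_n$ has distribution $\nu$ under $Q$. For fixed $x$, the random variable $f_n(x)$ has distribution $\nu_x$. The restrictions of $f_n$ to different intervals $J$ are independent.

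## 3. General case

We treat the Cauchy law together with some perturbations of it. Until Proposition 1, $\nu$ denotes the distribution with characteristic function

$$\phi(z)=\exp\Big[-|z|-\sum_{k\in K}c_k|z|^{\alpha_k}\Big]. \tag{6}$$

Here $K$ is empty, finite or countable, $c_k>0$, $\sum c_k<\infty$, and the numbers $\alpha_k\in[3/2,2]$ are linearly independent over the rationals. Let $\mathcal H$ be the σ-field generated by the $H_{\alpha_k}$, $k\in K$. When $K$ is empty, $\nu$ is standard Cauchy and $\mathcal H$ is trivial.

The law $\nu$ is that of $C+Z$, where $C$ is standard Cauchy and $Z$ is independent of $C$. The truncation inequality for characteristic functions gives $\Pr\{|Z|>t\}=O(t^{-3/2})$. Also $1+(y-Z)^2\le2(1+y^2)(1+Z^2)$, so the density of $\nu$ is at least a positive multiple of $1/(1+y^2)$. Consequently, for $t\ge0$ and $0<p\le1$,

$$\nu((t,\infty))\asymp\frac1{1+t},\qquad \int\min(1,p|y|)\,d\nu(y)\asymp p\log(1+1/p), \tag{7}$$

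where $\asymp$ means that the ratio lies between two positive constants.

**LEMMA 3.** *If $P$ is $\nu$-invariant, then it is a.s. discrete with finite entropy.*

**PROOF.** Let $f$ have distribution $\nu$ and let $Q(N)=0$. Then $f+1_N$ also has distribution $\nu$, so $\int f\,dP$ and $\int f\,dP+P(N)$ have the same law. Hence $P(N)=0$ a.s.

Next let $w\ge0$ satisfy $Q\{w>t\}\le c/t$ for all $t>0$. There is a measure-preserving map $\sigma$ of $X$ such that $w$ is a.e. its own quantile function composed with $\sigma$ (Ryff, 1970). Let $f$ be the quantile function of $\nu$ composed with $\sigma$. By (7), $w$ is a.e. bounded by a multiple of $1+|f|$. Therefore $\int w\,dP<\infty$ a.s.

We claim that

$$\omega(b):=\sup_f\Pr\Big\{\int|f|\,dP>b\Big\}\to0\qquad(b\to\infty), \tag{8}$$

where the supremum is over all $f$ with distribution $\nu$. Otherwise there are $\eta>0$ and such functions $f^{(n)}$ with $\Pr\{\int|f^{(n)}|\,dP>n4^n\}\ge\eta$. The function $w=\sum_{n\ge1}4^{-n}|f^{(n)}|$ satisfies

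$$Q\{w>t\}\le\sum_nQ\{|f^{(n)}|>2^nt\}\le c/t .$$

But $\int w\,dP=\infty$ with probability at least $\eta$, a contradiction.

Now use (5) with $\nu_x=\nu$. Conditioning on the $U_J$ shows that $\Pr\{\int|f_n|\,dP>b\}\le\omega(b)$. Put $e(R)=\int\min(|y|,R)\,d\nu$. Given $P$, the variable $\int\min(|f_n|,R)\,dP^c$ has mean $e(R)P^c(X)$ and variance at most $R^2\sum_JP^c(J)^2$, which tends to 0. Hence

$$\Pr\{e(R)P^c(X)>b\}\le\omega(b).$$

By (7), $e(R)\to\infty$ as $R\to\infty$. Letting $R\to\infty$ and then $b\to\infty$ gives $P^c=0$ a.s.

Any finite number of atoms eventually lie in different intervals $J$. So if the $Y_j$ are independent with law $\nu$ and independent of $P$, then $\Pr\{\sum_{j\le N}P_j|Y_j|>b\}\le\omega(b)$ for every $N$. Thus $\sum P_j|Y_j|<\infty$ a.s. The three series theorem, applied given $P$, and (7) now yield $\sum P_j\log(1+1/P_j)<\infty$ a.s. ∎

For discrete $P$ put

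$$\Phi(z)=\prod_j\phi(P_jz)=\exp\Big[-|z|-\sum_{k\in K}c_kH_{\alpha_k}|z|^{\alpha_k}\Big].$$

This variable is $\mathcal H$-measurable, and $\phi(z)\le\Phi(z)\le1$.

**LEMMA 4.** *$P$ is $\nu$-invariant if and only if it is a.s. discrete with finite entropy and satisfies Wald's identity given $\mathcal H$. In that case, for every $f$ with distribution $\nu$,*

$$E\Big[\exp\Big(iz\int f\,dP\Big)\Bigm|\mathcal H\Big]=\Phi(z). \tag{9}$$

**PROOF.** *Sufficiency.* Let $f$ have distribution $\nu$ and put $\ell(p)=\int e^{\min(1,p|y|)}\,d\nu(y)$. By (7) and finiteness of the entropy, $\prod\ell(P_j)<\infty$ a.s. Apply Wald's identity with $L(x,p)=e^{\min(1,p|f(x)|)}/\ell(p)$ for $p\ge\delta$. As $\delta\to0$, Fatou's lemma gives

$$E\Big[\exp\Big(\sum_j\min(1,P_j|f(V_j)|)\Big)\Big/\prod_j\ell(P_j)\Big]\le1 .$$

Hence $\int|f|\,dP<\infty$ a.s.

Next take $L(x,p)=e^{izpf(x)}/\phi(pz)$ for $p\ge\delta$. Then $|\Pi(L)|\le1/\phi(z)$, and $\Pi(L)$ tends to $\exp(iz\int f\,dP)/\Phi(z)$ as $\delta\to0$. This proves (9), and so $P$ is $\nu$-invariant.

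*Necessity.* Lemma 3 gives discreteness and finite entropy. Let $\psi$ be the common characteristic function of the means. Fix $z>0$ and a function

$$G(x,p)=\sum_{l\le r}g_l(x)a_l(p),$$

where the $g_l$ are real step functions with integral 0 and the $a_l$ are real smooth functions with compact support in $(0,2)$.

The function $u\mapsto\phi(u)a_l(|u|/z)$ is even, smooth and compactly supported, and it vanishes near 0. It is therefore the Fourier transform of a real Schwartz function $\eta_l$ with integral 0. By the lower bound on the density of $\nu$, for all small real $\varepsilon$ the formula

$$\nu_x(dy)=\nu(dy)+\varepsilon\sum_lg_l(x)\eta_l(y)\,dy$$

defines probability measures with $\nu_x\le2\nu$ and $\int\nu_x\,dQ(x)=\nu$. Their characteristic functions satisfy

$$\phi_x(pz)=\phi(pz)\,[1+\varepsilon G(x,p)].$$

Form $f_n$ as in (5). By invariance, $E\exp(iz\int f_n\,dP)=\psi(z)$ for large $n$. Given $P$, the variables $f_n(V_j)$, $j\le N$, are independent with laws $\nu_{V_j}$ for large $n$. The other atoms satisfy

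$$E\Big[\min\Big(1,\sum_{j>N}P_j|f_n(V_j)|\Big)\Bigm|P\Big]\le2\sum_{j>N}\int\min(1,P_j|y|)\,d\nu(y).$$

The right side does not depend on $n$, and by (7) it tends to 0 as $N\to\infty$. Hence $E[\exp(iz\int f_n\,dP)\mid P]$ converges to $\prod_j\phi_{V_j}(P_jz)$, and

$$\psi(z)=E[\Phi(z)\,\Pi(1+\varepsilon G)].$$

The right side is a polynomial in $\varepsilon$ which is constant near 0, so it is constant. Comparing $\varepsilon=1$ with $\varepsilon=0$, we find that the bounded variable $D=\Pi(1+G)-1$ satisfies $E[D\Phi(z)]=0$. This holds for every $z>0$.

For any bounded $D$ and $0<z\le1$ we have the absolutely convergent expansion

$$e^zE[D\Phi(z)]=\sum_{\mathbf n}z^{\sum n_k\alpha_k}\prod_k\frac{(-c_k)^{n_k}}{n_k!}\;E\Big[D\prod_kH_{\alpha_k}^{n_k}\Big], \tag{10}$$

where $\mathbf n$ runs over the finitely supported families of nonnegative integers. The exponents $\sum n_k\alpha_k$ are distinct. In the variable $-\log z$, (10) is the Laplace transform of a finite signed measure carried by these exponents, so it determines each coefficient.

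Thus our $D$ is orthogonal to all polynomials in the bounded variables $H_{\alpha_k}$, and $E[D\mid\mathcal H]=0$. Finally, the indicator of an interval in $[\delta,1]$ is a bounded pointwise limit of smooth functions supported in $(\delta/2,2)$. This gives condition (ii) of Lemma 1 given $\mathcal H$. ∎

Taking $K$ empty, we obtain the main result.

**THEOREM 1.** *Let $Q$ be a nonatomic probability measure and $P$ a random probability measure on a standard Borel space. The following are equivalent.*

(a) *$P$ is invariant for the standard Cauchy distribution.*

(b) *$P$ has the Cauchy property.*

(c) *$P$ is a.s. discrete with finite entropy and satisfies Wald's identity.*

(d) *$P$ is a.s. discrete with finite entropy, and every completed array is an independent sample from $Q$.*

**PROOF.** Lemma 4 shows that (a) and (c) are equivalent. Under (c), formula (9) holds with $\Phi(z)=e^{-|z|}$, which gives (b). Clearly (b) implies (a). Lemma 1 shows that (c) and (d) are equivalent. ∎

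**REMARK.** Let $P$ satisfy these conditions, and let $\mathbf f:X\to R^d$ be such that every linear combination of its coordinates is Cauchy or constant under $Q$. Since $EP=Q$, the Cramér–Wold theorem shows that $\int\mathbf f\,dP$ has the distribution of $\mathbf f$. Thus the multivariate result of Yamato (1984, Proposition 4) holds for the same class of priors.

Section 4 shows that this class contains priors other than species sampling processes. An arbitrarily small change in the Cauchy law excludes them.

**THEOREM 2.** *Let $\nu$ be given by* (6) *with $K$ infinite, for example with $c_k=\varepsilon2^{-k}$ and $\alpha_k=2-e^{-k}$ for $k\ge1$, where $\varepsilon>0$. Then $P$ is $\nu$-invariant if and only if it is a species sampling process with base $Q$ and a.s. finite entropy. In that case the common distribution of the means determines the distribution of $P$.*

*If $K$ is finite, there is a $\nu$-invariant $P$ which is not a species sampling process.*

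**PROOF.** The exponents in the example are rationally independent because $e$ is transcendental.

Let $K$ be infinite. The function $\alpha\mapsto H_\alpha$ is analytic for $\operatorname{Re}\alpha>1$, and the $\alpha_k$ accumulate in $[3/2,2]$. So the $H_{\alpha_k}$ determine $H_2,H_3,\dots$. These are the moments of $\sum P_j^2\delta_{P_j}$, and they determine the masses. An injective Borel map between standard spaces has a Borel inverse, so $\mathcal H$ is the σ-field generated by the masses.

A species sampling process plainly satisfies Wald's identity given its masses. Conversely, suppose that the identity holds given the masses. Apply Lemma 1(iii) to the conditional distribution, taking each $I_k$ to be a single value of the masses and $n_k$ its multiplicity. No new observations are added, so the $V_j$ are conditionally independent with law $Q$. The equivalence now follows from Lemma 4.

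By (9), and (10) with $D=1$, the distribution of the mean determines all mixed moments of the $H_{\alpha_k}$. It therefore determines the law of the masses, and hence that of $P$.

Now let $K$ have $r$ elements. The vectors with $w_1>\dots>w_{r+2}>0$ and $\sum w_i=1/2$ form an open set of dimension $r+1$. By invariance of domain, two different such vectors have the same $r$ sums $\sum_iw_i^{\alpha_k}$. Let $Y_0,Y_1,\dots$ be independent with law $Q$. Put $P=\frac12\delta_{Y_0}+\sum w_i\delta_{Y_i}$, using the first vector if $Y_0<1/2$ and the second otherwise.

Then $\mathcal H$ is trivial, and Wald's identity follows by conditioning on $Y_0$. So $P$ is $\nu$-invariant. It is not a species sampling process, because its masses reveal which half of $X$ contains the largest atom. ∎

Yamato's second example is the normal distribution. Here $P$ may have a nonatomic part. For a bounded measurable $\Gamma$ on $X\times[0,1]$ put

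$$Z(\Gamma)=\exp\Big[\int\Gamma(x,0)\,dP^c(x)\Big]\prod_j\big[1+P_j\Gamma(V_j,P_j)\big].$$

This is bounded by $\exp(\sup|\Gamma|)$ and is continuous under bounded pointwise convergence of $\Gamma$. It is an entire function on each finite-dimensional space of functions $\Gamma$, so in the next statement $\Gamma$ may be taken real or complex.

**PROPOSITION 1.** *$P$ is invariant for $N(0,1)$ if and only if $E[Z(\Gamma)\mid H_2]=1$ for every bounded measurable $\Gamma$ with $\int\Gamma(x,p)\,dQ(x)=0$ for all $p$. In that case, for $f$ with distribution $N(0,1)$, the conditional distribution of $\int f\,dP$ given $H_2$ is $N(0,H_2)$.*

**PROOF.** In this proof $\nu=N(0,1)$. Suppose that $P$ is invariant, let $\psi$ be the characteristic function of the means, and fix $z>0$. Use (5) with

$$\nu_x(dy)=\Big[1+\sum_l\varepsilon_lg_l(x)u_l(y)\Big]\nu(dy).$$

Here the $g_l$ are step functions with integral 0, the $u_l$ are bounded with $\int u_l\,d\nu=0$, and the $\varepsilon_l$ are so small that $0\le\nu_x\le2\nu$.

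Given $P$, the variable $\int f_n\,dP^c$ has mean $\iint y\,d\nu_x(y)\,dP^c(x)$ and variance at most $2\sum_JP^c(J)^2\to0$. The atoms after the $N$th contribute at most $2\sum_{j>N}P_j$ in absolute mean. Passing to the limit as in Lemma 4 gives

$$\psi(z)=E\big[e^{-z^2H_2/2}Z(\Gamma)\big],\qquad\Gamma(x,p)=\sum_l\varepsilon_lg_l(x)a_l(p),$$

where

$$a_l(p)=e^{p^2z^2/2}\int\frac{e^{ipzy}-1}{p}\,u_l(y)\,d\nu(y)$$

and $a_l(0)$ is defined by continuity. By analyticity the identity holds for all complex $\varepsilon_l$.

The map $u_l\mapsto a_l$ is continuous from $L^2(\nu)$ to $C[0,1]$. It sends the Hermite polynomial of degree $n\ge1$ to $(iz)^np^{n-1}$. Hence $E[e^{-z^2H_2/2}(Z(\Gamma)-1)]=0$ for all $z>0$ and all finite sums $\Gamma=\sum_{l\ge0}g_l(x)p^l$. Uniqueness of Laplace transforms and the monotone class argument of Lemma 1 give the stated condition.

Conversely, assume the condition. Taking $\Gamma=\varepsilon g(x)$ and differentiating at $\varepsilon=0$ gives $EP=Q$, so the means exist. Let $f$ have law $\nu$, let $f_R=f1_{\{|f|\le R\}}$, and let $\phi_R$ be the characteristic function of $f_R$. Then

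$$|\phi_R(u)-e^{-u^2/2}|\le\frac{u^2}2\int_{|y|>R}y^2\,d\nu(y).$$

So $\prod\phi_R(P_jz)\to e^{-z^2H_2/2}\ge e^{-z^2/2}$ uniformly in $P$ as $R\to\infty$. For large $R$ take

$$\Gamma(x,p)=\frac1p\Big[\frac{e^{izpf_R(x)}}{\phi_R(pz)}-1\Big],\qquad\Gamma(x,0)=izf_R(x).$$

Then $Z(\Gamma)=\exp(iz\int f_R\,dP)/\prod\phi_R(P_jz)$. Letting $R\to\infty$ gives $E[\exp(iz\int f\,dP)\mid H_2]=e^{-z^2H_2/2}$. ∎

## 4. Sequential case

We call $P$ *sequential* if it is distributed as $\sum_{j\ge1}W_j\delta_{Y_j}$, where $W_j\ge0$ and $\sum W_j=1$, and there is a filtration $(\mathcal F_j)$ with the following properties. Each $W_j$ is $\mathcal F_{j-1}$-measurable. Each $Y_j$ is $\mathcal F_j$-measurable, has law $Q$, and is independent of $\mathcal F_{j-1}$. Thus a weight may depend on all earlier locations.

**PROPOSITION 2.** *A sequential $P$ with a.s. finite entropy has the Cauchy property.*

**PROOF.** The $Y_j$ are a.s. distinct. For admissible $L$, with $L(x,0)=1$, the products $\prod_{j\le n}L(Y_j,W_j)$ form a bounded martingale with mean 1 and limit $\Pi(L)$. Theorem 1 applies. ∎

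This is a discrete form of the known time change property of stable integrals (Rosiński and Woyczyński, 1986).

**REMARK.** Let $M>0$, let $Y_0,Y_1,\dots$ be independent and uniform, and put

$$W_j=(1-Y_{j-1}^{1/M})\prod_{i<j-1}Y_i^{1/M},\qquad P=\sum_{j\ge1}W_j\delta_{Y_j}.$$

The weights have the same law as those of a Dirichlet process with total mass $M$ (Sethuraman, 1994), so the entropy is a.s. finite and $P$ has the Cauchy property. But a.s. two atoms satisfy $P_j=(1-P_i)(1-V_i^{1/M})$, an event of probability 0 for every species sampling process.

One might expect Wald's identity to hold only for sequential schemes. The next example shows otherwise. It uses a well-known partition of $\{0,1\}^3$ into subcubes which comes from no decision tree. The same cyclic rule appears in Baumeler and Wolf (2016).

**PROPOSITION 3.** *There is a $P$ with at most four atoms which has the Cauchy property and is not sequential.*

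**PROOF.** Let $(p_1,p_2,p_3)=(4,5,6)/15$. Let $X_1,X_2,X_3,X',X''$ be independent with law $Q$, and let $b(x)=1_{\{x\ge1/2\}}$. With indices modulo 3 put

$$E_i=\{b(X_{i+1})=0,\ b(X_{i+2})=1\}.$$

These three events are disjoint, and outside their union the three values $b(X_i)$ are equal. Define $P$ as $\sum p_i\delta_{X_i}$, except that on $E_i$ the term $p_i\delta_{X_i}$ is replaced by $\frac12p_i(\delta_{X'}+\delta_{X''})$. No $p_i/2$ equals any $p_k$.

The event $E_i$ does not involve $X_i$, $X'$ or $X''$. So for admissible $L$,

$$E[\Pi(L);E_i]=E\Big[\prod_{k=1}^3L(X_k,p_k);E_i\Big].$$

Outside the union of the $E_i$ the two integrands coincide. Adding, we get $E\,\Pi(L)=1$, and Theorem 1 gives the Cauchy property.

Define $L_i(x,p_{i+1})=2(1-b(x))$ and $L_i(x,p_{i+2})=2b(x)$, with $L_i=1$ for all other $p$. On $E_{i+1}$ the factor of $\Pi(L_i)$ belonging to $X_{i+2}$ vanishes. On $E_{i+2}$ the factor belonging to $X_{i+1}$ vanishes. When the three values $b(X_k)$ are equal, one of these two factors vanishes. Thus $\Pi(L_i)=0$ whenever $P$ has an atom of mass $p_i$.

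Suppose that $P$ has a sequential representation. Some weight always belongs to $\{p_1,p_2,p_3\}$. Hence for some $i$ and $n$ the event

$$A=\{W_n=p_i,\ \ W_j\notin\{p_1,p_2,p_3\}\text{ for }j<n\}\in\mathcal F_{n-1}$$

has positive probability. On $A$, the martingale of Proposition 2 for $L_i$ equals 1 at time $n-1$. Therefore $E[\Pi(L_i);A]=\Pr(A)>0$. But $\Pi(L_i)=0$ on $A$, a contradiction. ∎

## 5. Independent increments case

We apply Theorem 1 to two standard families of priors in which masses and locations may be dependent. The first is the family of normalized random measures with independent increments (see Regazzini, Lijoi and Prünster, 2003).

**PROPOSITION 4.** *Let $\{(Y_i,J_i)\}$ be a Poisson process on $X\times(0,\infty)$ with σ-finite intensity $\rho$, and suppose that $0<T=\sum J_i<\infty$ a.s. Then $P=T^{-1}\sum J_i\delta_{Y_i}$ has the Cauchy property if and only if $\rho=Q\otimes\rho_0$ for some $\rho_0$ and the entropy of $P$ is a.s. finite.*

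**PROOF.** If $\rho=Q\otimes\rho_0$, then $P$ is a species sampling process, so sufficiency follows from Theorem 1.

Assume the Cauchy property. The entropy is a.s. finite and $EP=Q$. Hence $\rho(\{x\}\times(0,\infty))=0$ for each $x$, and the $Y_i$ are a.s. distinct. Use (3) with $n=m=1$ and $g=g'=1_A-Q(A)$. The relation $T^{-2}=\int_0^\infty ue^{-uT}\,du$ and the Mecke formula for pairs of Poisson points give

$$0=\int_0^\infty u\,E(e^{-uT})\Big[\int g(x)\,se^{-us}\,d\rho(x,s)\Big]^2du .$$

The bracket is continuous in $u$, so it vanishes for all $u>0$. Uniqueness of Laplace transforms gives $\rho(A\times\cdot)=Q(A)\rho(X\times\cdot)$. ∎

Now let $X$ be the real line and put $S(t)=P((t,\infty))$. Following Doksum (1974), $P$ is *neutral to the right* if, for all $t_1<\dots<t_k$, the vector $(S(t_1),\dots,S(t_k))$ is distributed as $(R_1,R_1R_2,\dots,R_1\cdots R_k)$ for some independent $R_i$ with values in $[0,1]$. The Dirichlet processes of Ferguson (1973) belong to this family.

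**THEOREM 3.** *Let $Q$ be a nonatomic distribution on the real line and let $P$ be neutral to the right. Then $P$ has the Cauchy property if and only if it is a Dirichlet process with parameter $MQ$ for some $0<M<\infty$, or $P=\delta_V$ with $V$ distributed as $Q$.*

**PROOF.** Both processes are species sampling processes with a.s. finite entropy, so they have the property.

Conversely, assume the property and suppose that $P$ is not a.s. a single atom. Then $h_n>h_{n+1}>0$ for $n\ge1$. Mapping the line by the distribution function of $Q$ preserves both hypotheses. Since $EP=Q$, the image determines the law of $P$. We may therefore suppose that $Q$ is uniform on $(0,1]$.

Put $m_n(s)=ES(s)^n$, which is positive for $s<1$. Let $Z$ be a bounded function of the restriction of $P$ to $(0,s]$. For an interval $I=(u,v]\subset(s,1]$, neutrality gives

$$E[ZP(I)^n]=E[ZS(s)^n]\,E[P(I)^n]/m_n(s).$$

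Sum this over the intervals of a partition of $B=(u,v]\subset(s,1]$ and let the mesh tend to 0. Since $\sum P(I)^n\to H_n(B)$ boundedly, (3) yields

$$E[ZH_n(B)]=E[ZS(s)^n]\,h_nQ(B)/m_n(s). \tag{11}$$

First use (11) with exponent 1 and $Z=H_n((0,s])$. Comparison with (4) shows that $\beta_n$ is a multiple of $Q$ on $(s,1]$. Since $s\in(0,1)$ is arbitrary, $\beta_n=(h_n-h_{n+1})Q$.

Next compute $E[H_n((s,1])P((0,s])]$ from (4), and again from (11) with $Z=1-S(s)$. We obtain

$$(1-s)\,s\,(h_n-h_{n+1})=(1-s)\,h_n\,\frac{m_n(s)-m_{n+1}(s)}{m_n(s)} .$$

Put $b_0=1$, and $b_n=h_n/(h_n-h_{n+1})>1$ for $n\ge1$. As $m_1(s)=1-s$, it follows that

$$m_n(s)=\prod_{i=0}^{n-1}(1-s/b_i). \tag{12}$$

It remains to find the $b_i$. By neutrality, for $s<t<1$,

$$E\,P((s,t])^n=m_n(s)\sum_{k=0}^n(-1)^k\binom nk\frac{m_k(t)}{m_k(s)} .$$

The right side is smooth and vanishes at $t=s$. Summing over finer and finer partitions of $(0,u]$ and using $EH_n((0,u])=h_nu$, we see that its derivative in $t$ at $t=s$ equals $h_n$.

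By (12), $m_k'(s)/m_k(s)=\sum_{i<k}(s-b_i)^{-1}$. Also $\sum_{k>i}(-1)^k\binom nk=(-1)^{i+1}\binom{n-1}i$. Therefore

$$\sum_{i=0}^{n-1}(-1)^i\binom{n-1}{i}\frac1{b_i-s}=\frac{h_n}{m_n(s)} .$$

This is an identity between rational functions of $s$, and its right side is $O(s^{-n})$ at infinity. For $n\ge3$, the coefficient of $s^{-2}$ gives

$$\sum_{i=0}^{n-1}(-1)^i\binom{n-1}ib_i=0 .$$

So all differences of order at least two of the sequence $(b_i)$ vanish at 0. Hence $b_i=1+i/M$, where $M=1/(b_1-1)\in(0,\infty)$. Now (12) becomes

$$m_n(s)=\prod_{i=0}^{n-1}\frac{M(1-s)+i}{M+i},$$

which are the moments for the Dirichlet process with parameter $MQ$.

For a neutral to the right process, $ER_i^n=m_n(t_i)/m_n(t_{i-1})$, with $t_0=0$. The functions $m_n$ therefore determine all finite-dimensional distributions, and $P$ is that Dirichlet process. ∎
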